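# Last-Iterate Rates for Complex Constrained Consensus over Switching Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the component-based projection algorithm of Liu, Nedić and Başar, each of $m>1$ agents averages its neighbors' states and projects the result onto one closed convex component of its constraint set. Suppose that the components have a common point, that the neighbor graphs are jointly strongly connected over blocks of $l$ steps, and that each component is used in every $T$ steps. This paper shows that, in any real Hilbert space and with no regularity assumption, the disagreement and the distance to each component at time $t$ are $O(t^{-1/(30M)})$, where $M=m^{ml}T$. Conversely, for large $m$ and $l\le 2^m$, no dimension-free bound has an exponent above $M^{-c}$, where $c>0$ is absolute. In this range the optimal exponent is therefore $(m^{ml}T)^{-\Theta(1)}$.

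## I. INTRODUCTION

Much work has been devoted to algorithms by which a group of agents can agree on a point that satisfies all of their private convex constraints. The projection algorithm for this task was introduced in [2] for doubly stochastic weights and extended to unbalanced networks in [3]. In [1], Liu, Nedić and Başar allowed each agent to project onto only one component of its constraint set at each step. Their main theorem asserts convergence over switching directed graphs, and they left convergence rates for future work.

Convergence has since been established for paracontractions [5], [6]. A geometric rate for projections onto whole constraint sets was obtained in [4] under additional conditions on the sets. Without such conditions, [7] bounds a fixed-point residual by $O(t^{-1/2})$, but only along a subsequence. Bounds on the last iterate are known in centralized settings. For cyclic projections, the distance to the individual sets is $o(t^{-1/2})$ for subspaces and $o(t^{-1/4})$ for convex sets [8]; see also [9], and see [10] for random orders. Last-iterate objective bounds for a decentralized subgradient method with diminishing steps appear in [11]. We know of no earlier bound for the algorithm of [1] which holds at every time, for arbitrary convex sets and arbitrary admissible switching.

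This paper proves such a bound under the assumptions of [1] and determines how its exponent depends on the network. For large $m$ and $l\le2^m$, the optimal dimension-free exponent is $(m^{ml}T)^{-\Theta(1)}$. Unconstrained consensus can take a time exponential in $m$ [12]. We show that with constraints the settling time can be doubly exponential in $m$. This happens even if every neighbor graph is strongly connected and only $O(\log m)$ agents are constrained, each to one linear subspace.

The upper bound uses the comparison function of [1], [4], [13], together with the device of comparing the trajectory with its own earlier iterates, familiar from [14]. The lower bound moves a vector through a chain of orthogonal subspaces by nearly lossless products of projections, an idea taken from [15], [16]. What is needed here in addition is to realize such products with polynomial length from very few subspaces, and to make a network execute them although it can never ignore any of its constraints.

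### A. Preliminaries

We write $[m]=\{1,\dots,m\}$ and use a prime for transposition. A matrix is stochastic if it is nonnegative and its rows sum to one. States lie in a real Hilbert space $\mathcal H$. The projection $P_Y$ onto a nonempty closed convex set $Y$ satisfies
$$\langle v-P_Y[v],\,P_Y[v]-z\rangle\ge0,\qquad z\in Y. \tag{1}$$
We will also use Hardy's inequality.

**Lemma 1** ([17, Theorem 326]): For nonnegative $b_1,\dots,b_N$,
$$\sum_{k=1}^N\Big(\frac{b_1+\dots+b_k}{k}\Big)^2\le4\sum_{k=1}^Nb_k^2 .$$

All graphs are directed and have self-arcs at every vertex. For such graphs, a union is strongly connected exactly when the composition used in [1] is.

### B. Organization

Section II recalls the algorithm and the theorem of [1]. The upper bound is stated in Section III and the lower bound in Section IV. Section V contains the proofs.

## II. CONSTRAINED CONSENSUS WITH COMPLEX CONSTRAINTS

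Agent $i\in[m]$ holds closed convex components $C_{i1},\dots,C_{ik_i}\subset\mathcal H$. The intersection $C$ of all components of all agents is assumed to be nonempty throughout. The neighbor graph at time $t$ has an arc from $j$ to $i$ when $j$ belongs to the neighbor set $\mathcal N_i(t)$. The update is
$$x_i(t+1)=P_{C_{ih_i(t)}}\Big[\frac1{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}x_j(t)\Big],\qquad t\ge1, \tag{2}$$
where $h_i(t)\in[k_i]$ and the initial states are arbitrary.

**Assumption 1:** There are positive integers $l$ and $T$ with the following properties.

(a) For each $k\ge0$, the union of the neighbor graphs at times $kl+1,\dots,(k+1)l$ is strongly connected.

(b) For each $i$, any $T$ consecutive terms of $h_i(t)$ include every element of $[k_i]$.

**Proposition 1** ([1, Theorem 1]): If $\mathcal H$ is finite-dimensional and Assumption 1 holds, then all $x_i(t)$ converge to one point of $C$.

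The distance to the limit has no rate that is uniform over the sets, as two lines meeting at a small angle show. We therefore measure disagreement and infeasibility. Put
$$g(y)=\max_{i,h}\operatorname{dist}(y,C_{ih}),\qquad r(t)=\max_{i,j}\max\{\|x_i(t)-x_j(t)\|,\ g(x_i(t))\},$$
and
$$R=\inf_{z\in C}\max_i\|x_i(1)-z\|,\qquad M=m^{ml}T .$$
The residual $r(t)$ tests each agent against the components of all agents.

## III. A RATE FOR EVERY ITERATE

**Theorem 1:** Suppose that Assumption 1 holds. Then every trajectory of (2), in any real Hilbert space, satisfies
$$r(t)\le 2\sqrt M\,R\;t^{-1/(30M)},\qquad t\ge1 .$$

The bound depends on the sets only through $R$. It implies Proposition 1 (see Remark 1). A version for general weights is given in Proposition 2.

## IV. THE OPTIMAL EXPONENT

The time average of $r$ over $[1,t]$ is at most $6MR/\sqrt t$ (see Remark 1). One might therefore expect the network to affect only the constant in Theorem 1. The next theorem shows that it must affect the exponent.

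**Theorem 2:** There are absolute constants $c>0$ and $m_0$ such that the following holds for all $m\ge m_0$, $1\le l\le2^m$ and $T\ge1$.

(a) For every $t\ge1$, there is a trajectory of (2) in a finite-dimensional space, depending on $t$, which satisfies Assumption 1, has $R\le1$, and has
$$r(u)\ge\frac1{4M}\,t^{-M^{-c}}\quad\text{for some }u\ge t .$$

(b) In a separable infinite-dimensional space, there is a single trajectory of (2) which satisfies Assumption 1 and has $\limsup_{t\to\infty}t^{M^{-c}}r(t)=\infty$.

In both cases all components are linear subspaces. If $T\le m^{ml}$, each agent has only one component, and this is the whole space for all but $O(\log m)$ agents.

Fix $m,l,T$ and consider all trajectories of (2) that satisfy Assumption 1, in all dimensions. Let $\alpha^*$ be the supremum of the exponents $\alpha$ for which a bound $r(t)\le\text{const}\cdot R\,t^{-\alpha}$ holds uniformly over them. Let $t^*$ be the first time from which all of them satisfy $r(t)\le R/M^2$. The two theorems give the following at once.

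**Corollary 1:** For all sufficiently large $m$, all $l\le2^m$ and all $T\ge1$,
$$\frac1{30M}\le\alpha^*\le M^{-c},\qquad \exp(M^c)\le t^*\le\exp(M^2).$$

## V. ANALYSIS

We work with the more general update
$$x_i(t+1)=P_{C_{ih_i(t)}}\Big[\sum_{j=1}^ma_{ij}(t)x_j(t)\Big]. \tag{3}$$
Here $A(t)=[a_{ij}(t)]$ is stochastic, with $a_{ij}(t)\ge\beta>0$ for $j\in\mathcal N_i(t)$ and $a_{ij}(t)=0$ otherwise. For (2), one can take $\beta=1/m$.

### A. Absolute Probability Sequence

An absolute probability sequence for $\{A(t)\}$ is a sequence of probability vectors with $\pi'(t)=\pi'(t+1)A(t)$. Every sequence of stochastic matrices has one [18]. A *route* from $(j,s)$ to $(i,u)$ is a sequence $j=j_s,j_{s+1},\dots,j_u=i$ with $j_t\in\mathcal N_{j_{t+1}}(t)$ for $s\le t<u$.

**Lemma 2:** Under Assumption 1(a), there is a route from $(j,s)$ to $(i,u)$ whenever $u\ge s+ml$. Moreover, $\pi_j(s)\ge\beta^{ml}$ for all $j$ and $s$.

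**Proof:** Because of the self-arcs, the set of agents reachable from $(j,s)$ never shrinks. Until it equals $[m]$, it grows in each complete block of Assumption 1(a). Any $ml$ consecutive steps contain at least $m-1$ such blocks. It follows also that all entries of $A(s+ml-1)\cdots A(s)$ are at least $\beta^{ml}$, and $\pi'(s)$ is a convex combination of the rows of this matrix. ∎

Fix an absolute probability sequence and define
$$\nu_i(t)=\sum_ja_{ij}(t)x_j(t)-x_i(t+1),\qquad d_i(t)^2=\sum_ja_{ij}(t)\|x_j(t)-x_i(t+1)\|^2,$$
$$d(t)^2=\sum_i\pi_i(t+1)d_i(t)^2,\qquad V_y(t)=\sum_i\pi_i(t)\|x_i(t)-y\|^2 .$$
By convexity, $\|\nu_i(t)\|\le d_i(t)$. The comparison point in the next lemma need not be feasible.

**Lemma 3:** For every $y\in\mathcal H$, $t\ge1$ and $u>s\ge1$,
$$V_y(t+1)+d(t)^2\le V_y(t)+2g(y)d(t), \tag{4}$$
$$\max_i\|x_i(t+1)-y\|^2\le\max_i\|x_i(t)-y\|^2+g(y)^2, \tag{5}$$
$$\sum_{t=s}^{u-1}d(t)^2\le2V_y(s)+4(u-s)g(y)^2 . \tag{6}$$

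**Proof:** Expanding squares gives
$$\sum_ja_{ij}(t)\|x_j(t)-y\|^2=d_i(t)^2+2\langle\nu_i(t),x_i(t+1)-y\rangle+\|x_i(t+1)-y\|^2 .$$
Apply (1) with $z$ the projection of $y$ onto $C_{ih_i(t)}$. This shows that the inner product is at least $\langle\nu_i(t),z-y\rangle\ge-g(y)d_i(t)$.

Averaging with the weights $\pi_i(t+1)$ gives (4), since $\sum_i\pi_i(t+1)d_i(t)\le d(t)$. Using $2gd_i-d_i^2\le g^2$ instead gives (5). Summing (4) and using $2gd\le d^2/2+2g^2$ gives (6). ∎

### B. The Upper Bound

**Proposition 2:** Suppose that Assumption 1 holds and that $\pi_i(t)\ge\delta>0$ for all $i$ and $t$. Put $\kappa=(\delta\beta)^{-1/2}$ and $L=ml+T$. Then every trajectory of (3) satisfies
$$r(t)\le2\delta^{-1/2}R\,t^{-1/(10\kappa L)},\qquad t\ge1 .$$

**Proof:** If $j\in\mathcal N_i(u)$, then $\|x_i(u+1)-x_j(u)\|\le\kappa d(u)$. Let $W(s)=\sum_{u=s}^{s+L-1}d(u)$. Summing along the routes of Lemma 2 gives
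$$\|x_i(u)-x_j(s)\|\le\kappa W(s)\quad\text{for all } i,j \text{ and } s+ml\le u\le s+L .$$
By Assumption 1(b), every component contains one of these points $x_i(u)$. Hence
$$g(x_j(s))\le\kappa W(s),\qquad\|x_i(s)-x_j(s)\|\le2\kappa W(s). \tag{7}$$

Fix the final time $t$. For $1\le s\le t$, define
$$\Psi(s)=\inf_{y\in\mathcal H}\Big\{V_y(s)+g(y)^2+2g(y)\sum_{u=s}^{t-1}d(u)\Big\}.$$
Taking $y\in C$ gives $\Psi(1)\le R^2$, and (4) gives $\Psi(s+1)+d(s)^2\le\Psi(s)$. For any $y$, we have $\|x_i(t)-x_j(t)\|^2\le2V_y(t)/\delta$. Since $g$ is 1-Lipschitz, we also have $g(x_i(t))^2\le2g(y)^2+2V_y(t)/\delta$. Therefore
$$r(t)^2\le2\Psi(t)/\delta . \tag{8}$$

Now count blocks of length $L$ backward from $t$. Let $\bar N=\lfloor(t-1)/L\rfloor$ and $\psi_k=\Psi(t-kL)$ for $0\le k\le\bar N$. For $k\ge1$, let $b_k^2$ be the sum of $d(u)^2$ over $t-kL\le u<t-(k-1)L$. Then $\psi_k\ge\psi_{k-1}+b_k^2$. Choosing $y=x_1(t-kL)$ and using (7) and the Cauchy–Schwarz inequality, we get
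$$\psi_k\le5\kappa^2Lb_k^2+2\kappa Lb_k(b_1+\dots+b_k).$$

Put $k_0=\lceil5\kappa\rceil\le6\kappa$ and $\sigma=1/(5\kappa L)$. Divide the last inequality by $k$ and sum over $k_0\le k\le N$, where $k_0\le N\le\bar N$. The Cauchy–Schwarz inequality and Lemma 1 give
$$\sum_{k=k_0}^N\frac{\psi_k}k\le(\kappa L+4\kappa L)\sum_{k=1}^Nb_k^2\le\frac{\psi_N-\psi_0}\sigma .$$
Thus $F_N=\psi_0+\sigma\sum_{k=k_0}^N\psi_k/k$ satisfies $F_N\le\psi_N$. It follows that $F_N-F_{N-1}\ge\sigma F_N/N$, so $F_N\ge e^{\sigma/N}F_{N-1}$. Since $F_{k_0-1}=\psi_0$,
$$R^2\ge\psi_0\Big(\frac{\bar N+1}{k_0}\Big)^\sigma\ge\Psi(t)\Big(\frac t{k_0L}\Big)^\sigma .$$
This also holds when $\bar N<k_0$, because $\psi_0\le R^2$. Finally, $(k_0L)^\sigma\le(1.2/\sigma)^\sigma\le e^{1.2/e}<2$. Hence $\Psi(t)\le2R^2t^{-\sigma}$, and (8) completes the proof. ∎

**Proof of Theorem 1:** Take $\beta=1/m$ and, by Lemma 2, $\delta=m^{-ml}$. Since $ml+1\le3m^{(ml-1)/2}$ for $m\ge2$, we have $\kappa L\le m^{(ml+1)/2}(ml+1)T\le3M$. Now apply Proposition 2. ∎

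**Remark 1:** By (5), $\max_i\|x_i(t)-z\|$ is nonincreasing for each $z\in C$. In finite dimension, $x_1(t)$ therefore has an accumulation point $z$. Since $r(t)\to0$, this point lies in $C$, and the maximum tends to zero along a subsequence, hence along the whole sequence. This recovers Proposition 1. Also, (4) gives $\sum_td(t)^2\le R^2$, so (7) yields $\frac1t\sum_{s\le t}r(s)\le2\kappa LR/\sqrt t$.

### C. Products of Few Projections

The lower bound needs a short product of projections, drawn from very few subspaces, which turns a vector through a right angle with little loss. The next lemma reduces the number of subspaces exponentially at a polynomial cost in length.

**Lemma 4:** Let $U_1,\dots,U_N$, $N\ge2$, be subspaces of a Euclidean space $E$. Let $w$ be a product of $n\ge1$ projections onto them, and let $0<\eta\le1$. Then some Euclidean space containing $E$ has $2\lceil\log_2N\rceil$ subspaces for which a product $\tilde w$ of at most $65(nN)^4/\eta^3$ projections satisfies $\|\tilde w-w\|\le\eta$. Here $w$ is extended by zero on $E^\perp$.

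**Proof:** Put $\zeta=\eta/(2n)$ and $p=\lceil\log_2N\rceil$. Adjoin to $E$ mutually orthogonal isometric copies $\iota_kU_k$ of the $U_k$, all orthogonal to $E$. Let
$$\tilde U_k=\{v+\zeta\iota_kv:v\in U_k\}.$$
Then $\|P_{\tilde U_k}-P_{U_k}\|\le\zeta$. Every $x\in\tilde U=\sum_k\tilde U_k$ has a unique decomposition $x=\sum_kx_k$ with $x_k\in\tilde U_k$. Looking at the $k$th copy shows that $\|x_k\|\le2\|x\|/\zeta$.

Give the indices $k$ distinct binary strings of length $p$. For each position and each digit, form the sum of those $\tilde U_k$ whose string has that digit in that position. These are the $2p$ subspaces. Let $\Pi_k$ be the product of the projections onto the $p$ subspaces that match the string of $k$. It fixes $\tilde U_k$, commutes with $P_{\tilde U_k}$, and vanishes on $\tilde U^\perp$.

Let $x\in\tilde U$ be orthogonal to $\tilde U_k$, and put $D^2=\|x\|^2-\|\Pi_kx\|^2$. This is the sum of the squared lengths of the $p$ steps, so $x$ is within $\sqrt pD$ of each of the $p$ subspaces. For $k'\ne k$, the linear map $x\mapsto x_{k'}$ vanishes on one of them. Hence $\|x_{k'}\|\le2\sqrt pD/\zeta$, and
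$$\|x\|\le\|x-x_k\|\le2N\sqrt pD/\zeta .$$
It follows that $\|\Pi_k-P_{\tilde U_k}\|^2\le1-\zeta^2/(4N^2p)$. With $q=\lceil8N^2p/\zeta^3\rceil$, we obtain
$$\|\Pi_k^q-P_{\tilde U_k}\|\le e^{-1/\zeta}\le\zeta .$$

Replace each factor $P_{U_k}$ of $w$ by $\Pi_k^q$. All factors are contractions, so the total error is at most $2n\zeta=\eta$. The new length is $npq\le65(nN)^4/\eta^3$. ∎

**Lemma 5:** There is an absolute constant $c_1$ such that, for all sufficiently small $\gamma>0$, some Euclidean space $E$ contains orthonormal vectors $e_0,e_1$ and subspaces $Y_1,\dots,Y_{K_0}$ with the following properties. First, $K_0\le c_1\log\log\log(1/\gamma)$. Second, a product $w$ of $n\le\gamma^{-c_1}$ projections onto these subspaces satisfies $\|w-e_1e_0'\|\le\gamma$.

**Proof:** Let $N=\lceil5/\gamma\rceil$. In the plane with basis $e_0,e_1$, project successively onto the lines at angles $k\pi/(2N)$ from $e_0$, for $k=0,\dots,N$. The product is $\cos^N(\pi/2N)\,e_1e_0'$, which is within $\pi^2/(8N)\le\gamma/4$ of $e_1e_0'$. Apply Lemma 4 three times with $\eta=\gamma/4$. ∎

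### D. Selecting a Projection through the Network

A *program* is a sequence of neighbor graphs and component choices for (2), defined for all $t\ge1$. We construct programs which emphasize one set and give very little weight to the competing ones.

**Lemma 6:** Let $m\ge64$. Let $G_0$ be a subspace of $\mathcal H$, and let $\mathcal G$ be a list of $K\ge1$ further subspaces. Suppose that $K\le m/8$ if $T\le m^{ml}$, and that $K\le\sqrt T$ otherwise. One can give $G_0$ to agent 1 as its only component, give each $G\in\mathcal G$ to an agent $i_G\ne1$, and give $\mathcal H$ to the remaining agents, so that there are programs $\mathcal P_G$, $G\in\mathcal G$, with the following properties.

(a) Switching among the programs at arbitrary times satisfies Assumption 1.

(b) Under $\mathcal P_G$, agents $1$ and $i_G$ are always neighbors of every agent, and $i_G$ uses $G$ in at least half of any $T$ consecutive steps.

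(c) Let $\pi$ be an absolute probability sequence of $\mathcal P_G$, and let $I(t)$ be the set of agents which use a member of $\mathcal G$ other than $G$ at time $t$. Then $\sum_{i\in I(t)}\pi_i(t+1)$ has average at most $M^{-1/8}$ over any $T$ consecutive steps.

The programs depend only on $m,l,T,K$.

**Proof:** First suppose that $T>m^{ml}$. Use the complete graph and give all of $\mathcal G$ to agent 2. Under $\mathcal P_G$, this agent uses the $k$th member of $\mathcal G$ when $t\equiv k\pmod T$, $k\in[K]$, and uses $G$ otherwise. All claims follow from $K/T\le T^{-1/2}\le M^{-1/4}$.

Now suppose that $T\le m^{ml}$. Give the members of $\mathcal G$ to distinct agents. For $\mathcal P_G$, form a core of $\lceil m/2\rceil$ agents from $1$, $i_G$ and unconstrained agents. List the other agents as $q_1,\dots,q_{\lfloor m/2\rfloor}$, with the $K-1$ constrained ones last, and put $q_0=1$. At every time, each agent has itself and the whole core as neighbors. At multiples of $l$, each $q_{k-1}$ also has $q_k$ as a neighbor. The graph is strongly connected at those times, so (a) and (b) hold.

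The agents in $I(t)$ occupy positions at least $D=\lfloor m/2\rfloor-K+2\ge3m/8+1$ in the list. A route outside the core can move only from $q_k$ to $q_{k-1}$, and only once in $l$ steps. A route that starts in $I(t)$ therefore stays outside the core for $(D-1)l$ steps. Every row of every weight matrix puts weight at most $4/m$ outside the core. Iterating $\pi'(s)=\pi'(s+1)A(s)$ for $(D-1)l$ steps gives
$$\sum_{i\in I(t)}\pi_i(t+1)\le(4/m)^{3ml/8}\le m^{-ml/4}\le M^{-1/8}.\qquad∎$$

### E. The Lower Bound

*Parameters.* Let $\gamma=M^{-1/(16(2c_1+7))}$, and take $E,e_0,e_1,Y_h,K_0,w,n$ from Lemma 5. Put
$$K=2K_0+1,\qquad\Lambda=\lceil24mn/\gamma^2\rceil,\qquad\lambda=1+4\gamma,\qquad\rho=\lfloor1/(8\gamma)\rfloor .$$
Since $M\ge m^m$, for sufficiently large $m_0$ we have $m\le1/\gamma$ and $\Lambda\le\gamma^{-c_1-4}$, and hence
$$\gamma\le\tfrac1{100},\qquad\lambda^\rho\le2,\qquad12n\Lambda M^{-1/16}\le\gamma^2,\qquad32n\Lambda^2\le4^\rho . \tag{9}$$

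The number $K=O(\log\log\log M)$ meets the requirement of Lemma 6 for large $m_0$. Indeed, if $T\le m^{ml}$, then $l\le2^m$ gives $K=O(\log m)$. Otherwise $K\le M^{1/4}\le\sqrt T$. This is the only use of the restriction on $l$.

*Subspaces.* Fix $J\ge1$. Let $E_0=\mathbb R$ and $E_{j+1}=E_j\otimes e_0^\perp$, where the complement is taken in $E$. Set
$$\mathcal S=E_0\oplus\dots\oplus E_J,\qquad\mathcal H=\mathcal S\oplus\mathcal S,\qquad\varepsilon_j=2^{j-J}/M .$$
We identify $\mathcal S$ with $G_0=\mathcal S\oplus\{0\}$, and write $\xi_k$ for the part of $\xi\in\mathcal S$ in $E_k$.

For $j<J$, identify $H_j=E_j\oplus E_{j+1}$ with $E_j\otimes E$, so that $E_j$ corresponds to $E_j\otimes e_0$. Let $Y_{jh}=E_j\otimes Y_h\subset H_j$ and $Q_{jh}=P_{H_j}-P_{Y_{jh}}$. The spaces $H_j$ with $j$ of a given parity are mutually orthogonal.

Let $\mathcal G$ consist of the graphs $\{(\xi,B\xi):\xi\in\mathcal S\}$ of the $K$ operators
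$$B_{ph}=\sum_{j<J,\ j\equiv p\ (\mathrm{mod}\ 2)}\varepsilon_jQ_{jh}\quad(p\in\{0,1\},\ h\in[K_0]),\qquad B_*=\varepsilon_JP_{E_J}.$$
Each of these operators has norm at most one. Its graph $G$ therefore satisfies
$$\tfrac12\|B\xi\|\le\operatorname{dist}(\xi,G)\le\|B\xi\|,\qquad\xi\in\mathcal S . \tag{10}$$
Assign the sets to the agents as in Lemma 6. By (10),
$$g(v)\le\varepsilon_k\|v\|\ \ (v\in E_k),\qquad g(v)\le2\varepsilon_j\|v\|\ \ (v\in H_j). \tag{11}$$

A vector in $E_0$ is thus nearly feasible, and the bound on its infeasibility doubles from each $E_j$ to the next. We will move the state toward $E_J$ with little loss of norm. Define
$$\Phi(\xi)=\max_{0\le k\le J}\lambda^k\|\xi_k\|,\qquad\Delta(t)=\max_i\|x_i(t)-x_1(t)\| .$$
Call a time $t$ *ready* if $x_1(t)\in\mathcal S\setminus\{0\}$ and
$$\Delta(t)\le\frac\gamma{4n}\lambda^{-J}\Phi(x_1(t)).$$

**Lemma 7:** Suppose that $s$ is ready and that the maximum in $\Phi(x_1(s))$ is attained at some $j<J$. Then the programs can be switched so as to reach a ready time $s^+\ge s+4^{J-j}$ with $\Phi(x_1(s^+))\ge(1+\gamma)\Phi(x_1(s))$.

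**Proof:** Write $\xi=x_1(s)$, $\mu=\|\xi_j\|$ and $\eta=\gamma\mu/(4n)$. Then $\|\xi_k\|\le\lambda^{j-k}\mu$ for all $k$, and $\Delta(s)\le\eta$. Let $\tau=(\Lambda/\varepsilon_j)^2$. This is a multiple of $T$ and is at least $4^{J-j}$.

We run $n$ phases, one for each factor $P_{Y_h}$ of $w$, in the order in which the factors act. The phase for $P_{Y_h}$ uses $\mathcal P_G$, where $G$ is the graph of $B_{ph}$ with $p\equiv j\pmod 2$. Its length, chosen below, lies between $\tau$ and $2\tau$. Within a phase, $\pi$, $d$ and $V_y$ refer to the program of that phase.

*Step 1: an energy bound.* Let $y=\sum_{k<j-\rho}\xi_k$. Since the sets are subspaces, $g$ is subadditive. By (9) and (11),
$$g(y)\le\varepsilon_j\mu\sum_{k>\rho}(\lambda/2)^k\le4\cdot2^{-\rho}\varepsilon_j\mu,\qquad\text{so}\qquad2n\tau g(y)^2\le\mu^2 .$$
Also $\|\xi-y\|^2\le\mu^2\lambda^{2\rho}/(1-\lambda^{-2})\le\mu^2/\gamma$, so $\max_i\|x_i(s)-y\|\le2\mu/\sqrt\gamma$. By (5), $\max_i\|x_i(t)-y\|^2\le5\mu^2/\gamma$ throughout all $n$ phases.

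Suppose that a phase begins at $t_0$. If its program were followed for $2\tau$ steps, (6) would give
$$\sum_{t=t_0}^{t_0+2\tau-1}d(t)^2\le10\mu^2/\gamma+4\mu^2\le(\mu/\gamma)^2 . \tag{12}$$

*Step 2: ending the phase.* Agent $i_G$ uses $G$ at no fewer than $\tau/2$ of the times in $[t_0+\tau,t_0+2\tau)$. By (12), one such time $t$ has $d(t)\le\sqrt2\,\varepsilon_j\mu/(\gamma\Lambda)$. End the phase at $t_1=t+1$.

By Lemmas 2 and 6(b), $\pi_i(t+1)a_{i1}(t)\ge M^{-2}$ for all $i$. Hence $\|x_i(t_1)-x_1(t)\|\le Md(t)$, and
$$\Delta(t_1)\le2Md(t)\le2^{j-J}\eta\le\frac\gamma{4n}\lambda^{-J}\Phi(\xi)\le\eta . \tag{13}$$

For $i\in\{1,i_G\}$, Lemma 6(b) gives $\pi_i(t+1)\ge1/m$, so $\|x_i(t_1)-x_1(t)\|\le md(t)$. Since $x_{i_G}(t_1)\in G$, we get $\operatorname{dist}(x_1(t_1),G)\le2md(t)$. The terms of $B_{ph}$ have orthogonal ranges, so (10) gives
$$\|Q_{jh}x_1(t_1)\|\le4md(t)/\varepsilon_j\le\eta . \tag{14}$$

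*Step 3: the part in $Y_{jh}$ is nearly conserved.* The mean $\bar x(t)=\sum_i\pi_i(t)x_i(t)$ obeys
$$\bar x(t)-\bar x(t+1)=\sum_i\pi_i(t+1)\nu_i(t),$$
and $\nu_i(t)$ is orthogonal to the subspace used by agent $i$. Let $v\in Y_{jh}$ be a unit vector. It lies in $G_0\cap G$, so $\langle\nu_i(t),v\rangle=0$ for $i\notin I(t)$. For $i\in I(t)$, (11) gives $|\langle\nu_i(t),v\rangle|\le2\varepsilon_jd_i(t)$. By the Cauchy–Schwarz inequality, Lemma 6(c), (12) and (9),
$$|\langle\bar x(t_1)-\bar x(t_0),v\rangle|\le2\varepsilon_j\big(2\tau M^{-1/8}\big)^{1/2}\frac\mu\gamma\le3\Lambda M^{-1/16}\frac\mu\gamma\le\eta .$$
At both $t_0$ and $t_1$, the mean is within $\eta$ of $x_1$. Together with (14), this yields
$$\|P_{H_j}x_1(t_1)-P_{Y_{jh}}P_{H_j}x_1(t_0)\|\le4\eta=\gamma\mu/n . \tag{15}$$

*Step 4: composing the phases.* Let $s^+$ be the end of the last phase, and let $\xi^+=x_1(s^+)$. Projections are contractions, so (15) gives
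$$\|P_{H_j}\xi^+-(I\otimes w)(\xi_j+\xi_{j+1})\|\le\gamma\mu .$$
The operator $I\otimes e_1e_0'$ sends $\xi_j+\xi_{j+1}$ to $\xi_j\otimes e_1$, which lies in $E_{j+1}$ and has norm $\mu$. Since $\|\xi_j+\xi_{j+1}\|\le\sqrt2\mu$, Lemma 5 gives $\|\xi^+_{j+1}\|\ge(1-\frac52\gamma)\mu$. Therefore
$$\Phi(\xi^+)\ge\lambda(1-\tfrac52\gamma)\Phi(\xi)\ge(1+\gamma)\Phi(\xi).$$
By (13), the time $s^+$ is ready. ∎

**Proof of Theorem 2:** Take $c=1/(32(2c_1+7))$, so that $4\gamma\le\sqrt\gamma=M^{-c}$.

(a) Start all agents at a unit vector $f\in E_0$. Since $0\in C$, we have $R\le1$. Time 1 is ready, with $\Phi=1$ attained only at $j=0$.

Apply Lemma 7 repeatedly until the maximum in $\Phi$ is attained at $J$. This happens after finitely many applications, because (5) with $y=0$ gives $\|x_1(t)\|\le1$ and hence $\Phi\le\lambda^J$. Let $u$ be the time reached, and follow any one program afterward. The first application ensures that $u\ge4^J$. The part of $x_1(u)$ in $E_J$ has norm at least $\lambda^{-J}$, so (10) for $B_*$ gives
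$$r(u)\ge\lambda^{-J}/(2M). \tag{16}$$

Given $t$, choose $J\ge1$ with $4^{J-1}\le t\le4^J$. Since $\lambda\le4^{3\gamma}$ and $\lambda\le2$, we have $\lambda^J\le2t^{3\gamma}$. This proves (a).

(b) Take the Hilbert direct sum of the constructions for values $J_1,J_2,\dots$ chosen below, with corresponding subspaces summed. Start all agents at $\sum_k2^{-k}f_k$, where $f_k$ is the vector $f$ of the $k$th summand. The summands evolve independently and linearly under the same programs. The residual $r$ is at least the residual in any one summand.

Put $u_0=1$, and suppose that the switching has been fixed up to time $u_{k-1}$. Rescale the $k$th summand by $2^k$. By (5) and (11), its states at time $u_{k-1}$ are within $\sqrt{u_{k-1}}\,2^{-J_k}$ of $f_k$. Since $\lambda<2$, for large $J_k$ that time is ready for this summand, with $\Phi\ge1/2$ attained only at $j=0$.

Proceeding as in (a), we reach a time $u_k\ge u_{k-1}+4^{J_k}$ with
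$$r(u_k)\ge2^{-k}\lambda^{-J_k}/(4M)\ge2^{-k}u_k^{-3\gamma}/(4M).$$
If $J_k$ is also so large that $4^{\gamma J_k}\ge4Mk2^k$, then $u_k^{4\gamma}r(u_k)\ge k$. This proves (b).

The last assertion of the theorem follows from the assignment in Lemma 6 and the bound $K=O(\log m)$. ∎

## VI. CONCLUDING REMARKS

The assumptions under which [1] asserts convergence also give a dimension-free polynomial bound on the residual of every iterate. For large $m$ and $l\le2^m$, the best exponent is $(m^{ml}T)^{-\Theta(1)}$. Its exponential dependence on $ml$ comes from imbalance in the weights. For doubly stochastic weights, Proposition 2 applies with $\delta=1/m$ and gives the exponent $\sqrt{\beta/m}\,/(10(ml+T))$.

Three questions are not settled here: the exact power of $M$, the optimal exponent when $m$ and $T$ are fixed and $l\to\infty$, and the optimal exponent in a fixed dimension.

## REFERENCES

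[1] J. Liu, A. Nedić, and T. Başar, "Complex constrained consensus," *Proc. 53rd IEEE Conf. Decision and Control*, 2014.

[2] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Automat. Control*, vol. 55, 2010.

[3] P. Lin and W. Ren, "Constrained consensus in unbalanced networks with communication delays," *IEEE Trans. Automat. Control*, vol. 59, 2014.

[4] A. Nedić and J. Liu, "Lyapunov approach to consensus problems," arXiv:1407.7585.

[5] D. Fullmer and A. S. Morse, "A distributed algorithm for computing a common fixed point of a finite family of paracontractions," arXiv:1703.05233.

[6] A. V. Proskurnikov, G. Calafiore, and M. Cao, "Recurrent averaging inequalities in multi-agent control and social dynamics modeling," arXiv:1910.14465.

[7] X. Li and G. Feng, "Distributed algorithms for computing a common fixed point of a group of nonexpansive operators," arXiv:1902.02481.

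[8] S. Reich and R. Zalas, "Polynomial estimates for the method of cyclic projections in Hilbert spaces," arXiv:2205.13843.

[9] I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry, "How catastrophic can catastrophic forgetting be in linear regression?" arXiv:2205.09588.

[10] A. Attia, M. Schliserman, U. Sherman, and T. Koren, "Fast last-iterate convergence of SGD in the smooth interpolation regime," arXiv:2507.11274.

[11] H. Wu, C. Yin, Y. Dai, and L. Wang, "Optimal last-iterate rates for the projected decentralized stochastic subgradient method," arXiv:2611.11992.

[12] A. Olshevsky and J. N. Tsitsiklis, "Convergence speed in distributed consensus and averaging," *SIAM J. Control Optim.*, vol. 48, 2009.

[13] B. Touri, *Product of Random Stochastic Matrices and Distributed Averaging*, Ph.D. dissertation, University of Illinois at Urbana-Champaign, 2011.

[14] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes," *Proc. ICML*, 2013.

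[15] A. Paszkiewicz, "The Amemiya–Ando conjecture falls," arXiv:1203.3354.

[16] E. Kopecká and V. Müller, "A product of three projections," *Studia Math.*, vol. 223, 2014.

[17] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[18] D. Blackwell, "Finite non-homogeneous chains," *Ann. of Math.*, vol. 46, 1945.
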